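# The Price of Matrix Coverage in Offline Generative Adversarial Imitation Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline generative adversarial imitation learning (GAIL) learns from $N_1$ expert trajectories and an additional dataset of $N_2$ trajectories. For linear kernel MDPs with dimension $d$ and horizon $H$, Liu et al. (2021) bound the error due to the additional dataset by $\widetilde O(H^2d^{3/2}N_2^{-1/2})$, assuming that a Gram matrix of the dataset dominates that of the expert. Their bound suppresses a factor $\mathrm{Vol}(\mathcal S)^{1/2}$. We determine how far it can be improved, for algorithms that see the expert's states and reward features. Under their coverage condition the optimal term is $\widetilde\Theta(H^2d\,\mathrm{Vol}(\mathcal S)^{1/2}N_2^{-1/2})$, so the volume of the state space cannot be removed. A different Gram matrix removes it and gives $\widetilde O(H^2d^{3/2}N_2^{-1/2})$. Our main result is that no matrix condition does better: the lower bound $\widetilde\Omega(H^2d^{3/2}N_2^{-1/2})$ holds for every assignment of polynomial-size positive semidefinite matrices to state-action pairs that does not use the unknown model. Consequently, under matrix coverage, offline reinforcement learning needs order $d^2$ trajectories in linear kernel MDPs, whereas order $d$ suffices in linear MDPs.

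## 1 Introduction

In generative adversarial imitation learning (GAIL; Ho and Ermon, 2016), an agent seeks a policy that no reward in a given set can separate from the expert's. In the offline setting, it learns the dynamics from an additional dataset collected by someone else. That dataset must cover the expert in some sense. A bounded density ratio suffices, but is demanding in large spaces. With linear function approximation one hopes to need only a matrix inequality, which can hold even when the dataset and the expert never take the same action.

For linear MDPs this hope is justified, and the sample size is linear in the dimension (Zanette et al., 2021). Liu et al. (2021) propose an analogue for linear kernel (or linear mixture) MDPs, based on the matrix $\int\phi\phi^\top\mathrm ds'$. Under this condition, their algorithm PGAP has statistical error
$$\widetilde O\big(H^2d^{3/2}N_2^{-1/2}+H^{3/2}dN_1^{-1/2}\big).$$
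In their proof, the first term also carries a factor $\mathrm{Vol}(\mathcal S)^{1/2}$. Their lower bound leaves polynomial gaps in $H$, $d$ and $\mathrm{Vol}(\mathcal S)$.

Any loss here could come from the algorithm or from the choice of matrix. A linear kernel MDP has no canonical Gram matrix: one may reweight next states, integrate against value functions, or add higher moments. A lower bound for one choice says nothing about the others. We therefore ask:

*What is the best guarantee that any matrix coverage condition can give in a linear kernel MDP?*

**Contribution.** Let $c^\dagger$ be the constant in the matrix inequality. We prove three results.

- **Every matrix condition.** For each size $m$ we construct one feature map on which every coverage condition of size $m$ permits a gap of $H^2d^{3/2}(c^\dagger N_2)^{-1/2}/\mathrm{polylog}(mdH)$, once $N_2$ exceeds a polynomial threshold. The condition may be designed with full knowledge of the transition and reward features (Theorem 4.2).
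- **A matching condition.** The Fisher information at one fixed parameter, which is a $d\times d$ matrix, attains this rate with no dependence on the state space. The accompanying demonstration term is $\widetilde O(H\sqrt{d/N_1})$, which is also optimal (Theorem 4.1).
- **The condition of Liu et al.** Under their condition, their first term can be improved by a factor $\sqrt d$ and no further. In particular, $\mathrm{Vol}(\mathcal S)^{1/2}$ is necessary (Theorems 4.1 and 4.3).

The lower bounds concern algorithms that, like PGAP, read the expert's actions only through the reward features. Theorem 4.3 also holds for all algorithms when demonstrations are scarce.

**Related Works.** Matrix coverage appears in Jin et al. (2021) and Zanette et al. (2021) for linear MDPs, and in Chang et al. (2021) for imitation in kernelized regulators. Amortila et al. (2026) compare notions of coverage in linear policy evaluation. For linear mixture MDPs, Zhang and Sinclair (2026) assume an eigenvalue bound on a value-targeted design matrix. Uehara and Sun (2021) use either a coefficient defined through the true kernel or one matrix inequality per candidate model. Our algorithm adapts their constrained pessimism. Wang et al. (2024) sharpen the horizon dependence of that approach.

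Lower bounds for imitation with function approximation appear in Moulin et al. (2025) and Li et al. (2026). To our knowledge, no earlier lower bound for linear kernel MDPs holds simultaneously for all matrix coverage conditions.

Our construction borrows several ideas. Passing from polynomial degree to matrix lower bounds follows the pattern matrix method (Sherstov, 2011). Hidden directions and spherical averaging are used by Diakonikolas et al. (2017) and Klartag and Regev (2011). Moment matching against a nonsmooth function is used by Cai and Low (2011). Chains with exit rate $1/H$ appear in the lower bound of Zhou et al. (2021).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The semidefinite order is $\preceq$, and $e_j$ is a standard basis vector. The variation of a signed measure $\omega$ is $|\omega|$, with total mass $\|\omega\|$. The letters $c,C$ denote positive absolute constants.

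## 2 Preliminary

### 2.1 Linear Kernel Markov Decision Process

An episode has $H$ steps and starts from a fixed state $x$. The state space $\mathcal S$ carries a reference measure of finite mass $\mathrm{Vol}(\mathcal S)$. Policies may be randomized and history dependent. We use the model of Liu et al. (2021).

**Assumption 2.1.** For a known map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$, the transition density at step $h$ is $\mathcal P_{\theta_h}(s'|s,a)=\phi(s,a,s')^\top\theta_h$, where $\|\theta_h\|_2\le\sqrt d$. For all $(s,a)$ and unit vectors $y$,
$$R^{-2}\sup_{s'}|\phi(s,a,s')^\top y|^2\le\int|\phi(s,a,s')^\top y|^2\,\mathrm ds'\le d .$$

Let $\Theta$ be the set of all $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $\mathcal P_\theta$ is a transition density.

### 2.2 Offline Generative Adversarial Imitation Learning

The reward set $\mathcal R$ consists of the rewards $r_h=\psi^\top\mu_h$ with $\|\mu_h\|_2\le\sqrt d$, where $\psi(s,a)\in\mathbb R^d$ is known and $\|\psi\|_2\le1$. Let $J(\pi,r)$ be the expected return, and let $\Psi_h(\pi)=\mathbb E_\pi\psi(s_h,a_h)$. The optimality gap against the expert $\pi^{\rm E}$ is
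$$\mathbf D_{\mathcal R}(\pi^{\rm E},\pi)=\max_{r\in\mathcal R}\,[J(\pi^{\rm E},r)-J(\pi,r)]=\sqrt d\sum_{h=1}^H\|\Psi_h(\pi^{\rm E})-\Psi_h(\pi)\|_2 .$$

The agent receives $N_1$ independent expert trajectories and an additional dataset $\mathbb D^{\rm A}=\{(s_h^\tau,a_h^\tau)\}_{h\in[H],\tau\in[N_2]}$. The latter is collected in the same MDP by a possibly adaptive experimenter. An *instance* specifies $\{\theta_h\}$, the expert and the experimenter.

An algorithm is *action-blind* if it uses the demonstration only through its states and its reward features $\psi(s_h,a_h)$. Its use of $\mathbb D^{\rm A}$ is unrestricted. PGAP is action-blind, since it uses only the empirical means $\widehat\Psi_h$ of the expert's reward features.

### 2.3 Matrix Coverage

**Definition 2.2.** A *coverage map of size $m$* is a family $G=\{G_h\}_{h\in[H]}$ of bounded measurable maps from $\mathcal S\times\mathcal A$ to positive semidefinite $m\times m$ matrices. Fix $\xi\in(0,1)$. An instance is *$(G,c^\dagger)$-covered* if, with probability at least $1-\xi/2$,
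$$\frac1{N_2}\sum_{\tau=1}^{N_2}G_h(s_h^\tau,a_h^\tau)\succeq c^\dagger\,\mathbb E_{\pi^{\rm E}}G_h(s_h,a_h)\quad\text{for all }h\in[H].\tag{2.1}$$

The map may depend arbitrarily on $\phi$ and $\psi$, but it is fixed before the instance. The sufficient coverage condition of Liu et al. corresponds to
$$G^{\rm int}(s,a)=\int\phi(s,a,s')\phi(s,a,s')^\top\mathrm ds' .$$
Any finite list of matrix conditions is itself a matrix condition, by forming block diagonal matrices.

## 3 Algorithm

The algorithm has two stages. It first builds confidence sets by weighted least squares, and then matches the expert's features robustly over these sets.

### 3.1 Model Estimation Stage

A transition density $w$ is a *$\kappa$-envelope* if $\mathcal P_\theta\le\kappa w$ for all $\theta\in\Theta$. Let $\bar\phi$ be the orthogonal projection of $\phi$ onto the span of $\Theta$. With the convention $0/0=0$, define
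$$G^w(s,a)=\int\frac{\bar\phi(s,a,s')\bar\phi(s,a,s')^\top}{w(s'|s,a)}\,\mathrm ds' .$$
This map is bounded, because $\theta^\top G^w\theta\le\kappa$ for $\theta\in\Theta$.

**Lemma 3.1 (Envelopes).**

(i) The uniform density is an $R^2\mathrm{Vol}(\mathcal S)$-envelope.

(ii) Some $\bar\theta\in\Theta$, depending only on $\phi$, makes $\mathcal P_{\bar\theta}$ a $2d$-envelope.

*Proof.* See Appendix A.1. ∎

In case (i), coverage for $G^{\rm int}$ implies coverage for $G^w$. In case (ii), $G^w$ is the Fisher information at $\bar\theta$, which we denote by $G^{\rm F}$.

Set $\iota=\log(24\kappa HN_2/\xi)$ and $\beta=13\kappa d\iota$. For $h<H$, define
$$\mathcal L_h(\theta)=\sum_{\tau=1}^{N_2}\left[\int\frac{\mathcal P_\theta(s'|s_h^\tau,a_h^\tau)^2}{w(s'|s_h^\tau,a_h^\tau)}\,\mathrm ds'-2\,\frac{\mathcal P_\theta(s_{h+1}^\tau|s_h^\tau,a_h^\tau)}{w(s_{h+1}^\tau|s_h^\tau,a_h^\tau)}\right]$$
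and $\mathcal C_h=\{\theta\in\Theta:\mathcal L_h(\theta)\le\inf_\Theta\mathcal L_h+\beta\}$.

### 3.2 Policy Selection Stage

Let $\Psi_h^{\theta'}(\pi)$ denote feature expectations in the model $\theta'$. The algorithm outputs a policy $\widehat\pi$ that minimizes, to within $N_1^{-1/2}$,
$$F(\pi)=\sup_{\theta'\in\mathcal C_1\times\dots\times\mathcal C_{H-1}}\sum_{h=1}^H\|\Psi_h^{\theta'}(\pi)-\widehat\Psi_h\|_2 .$$
It is action-blind and does not need to know $c^\dagger$. We make no claim about its running time.

## 4 Main Results

### 4.1 Upper Bound

**Theorem 4.1.** Let $w$ be a $\kappa$-envelope. On every $(G^w,c^\dagger)$-covered instance, with probability at least $1-\xi$,
$$\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le CH^2d\sqrt{\frac{\kappa\iota}{c^\dagger N_2}}+CH\sqrt{\frac{d\log(4/\xi)}{N_1}} .$$
In particular, the first term is $\widetilde O(H^2d^{3/2}/\sqrt{c^\dagger N_2})$ for $G^{\rm F}$, and $\widetilde O(H^2dR\sqrt{\mathrm{Vol}(\mathcal S)/(c^\dagger N_2)})$ for $G^{\rm int}$.

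*Proof.* See §6.1. ∎

The second term is unavoidable, by a standard two-point argument. Let the first action choose between two absorbing states with reward features $\pm e_1$. Let two experts choose the first of them with probabilities $(1\pm\epsilon)/2$, where $\epsilon=1/(8\sqrt{N_1})$. Their demonstrations are within total variation distance $1/4$. Hence any algorithm has gap at least $\epsilon\sqrt d(H-1)$ against one of them, with probability at least $3/8$. For $N_2\ge2$, an experimenter who alternates the two choices covers both experts, for every $G$, with $c^\dagger=1/3$.

### 4.2 Lower Bounds

**Theorem 4.2 (Arbitrary Coverage Maps).** Let $m\ge1$, $H\ge3$ and $M=mdH$, and suppose that $d\ge C\log^8M$. There exist a finite state space, a compact action space and features $\phi,\psi$, depending only on $(m,d,H)$ and satisfying Assumption 2.1 with $R=1$, with the following property.

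Take any coverage map $G$ of size $m$, any $c^\dagger\in(0,1/32]$, any $N_1$, and any $N_2\ge M^{18}\log(2/\xi)/c^\dagger$. For every action-blind algorithm, there is a $(G,c^\dagger)$-covered instance on which, with probability at least $1/2$,
$$\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge\frac{c}{\log^{10}M}\cdot\frac{H^2d^{3/2}}{\sqrt{c^\dagger N_2}} .$$
The additional trajectories are i.i.d., and the gap is witnessed by one fixed, known reward.

*Proof.* See §5. ∎

Thus $G^{\rm F}$ is optimal, up to logarithms, among all coverage maps of polynomial size. In a guarantee that is free of the state space, neither exponent in $H^2d^{3/2}$ can be lowered, even at the cost of terms of lower order in $N_2$.

**Relationship with Offline RL.** Since the reward is known, Theorem 4.2 also applies to offline RL against a covered comparator policy. With rewards in $[-1,1]$ and small $\epsilon$, coming within $\epsilon$ of the comparator requires $\widetilde\Omega(d^2H^4/(c^\dagger\epsilon^2))$ trajectories under any polynomial-size matrix condition. The dependence on $d$ is only linear for linear MDPs under matrix coverage (Zanette et al., 2021), and for linear kernel MDPs under a bounded density ratio (Uehara and Sun, 2021).

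**Theorem 4.3 (Integrated Gram Matrix).** Let $d\ge C$, $H\ge3$, $V\ge4$, $c^\dagger\in(0,1/2]$ and $N_2\ge d$. There are features satisfying Assumption 2.1, with $R=1$ and $\mathrm{Vol}(\mathcal S)=V$, with the following property. For every action-blind algorithm, there is a $(G^{\rm int},c^\dagger)$-covered instance on which, with probability at least $1/2$,
$$\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge c\min\Big\{H\sqrt d,\ H^2d\sqrt{V/(c^\dagger N_2)}\Big\} .$$
If $N_1\le d/C$, this holds for every algorithm.

*Proof.* See §6.2. ∎

**The Role of the Demonstration.** Both lower bounds need some restriction on the demonstration. A large demonstration with visible actions is itself an on-policy dataset, and makes $\mathbb D^{\rm A}$ unnecessary.

## 5 Proof of the Lower Bound for Arbitrary Coverage Maps

In the hard instance, the expert profits from weak signals on many rare outcomes. The dataset carries a signal on only one outcome at a time, and that outcome is made frequent, hence noisy. Signal strengths, outcome frequencies and outcome values are all expressed relative to a secret $z$. For a suitable secret, averages of $G$ behave like polynomials of logarithmic degree in these quantities. We design the dataset so that, to such polynomials, it appears to dominate the expert.

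### 5.1 The Hard MDP

Set
$$n=\lceil30\log_2M\rceil,\quad \ell=3n+1,\quad k=2n^3,\quad b=\Big\lfloor\frac d{10n^3}\Big\rfloor,\quad q=\frac1{20bH},\quad\chi=\frac{n^{-5/2}}{800},$$
$$p=M^{-7},\quad\alpha=\frac{\sqrt{p/7}}{2n},\quad\vartheta=32c^\dagger,\quad\eta=\frac{\chi}{36n\sqrt{p\vartheta N_2}},\quad\lambda=\frac{\eta\chi}{4\alpha}.$$
The hypotheses of Theorem 4.2 give $M\ge20$, $\vartheta N_2\ge M^{18}$ and $\eta,\lambda\le M^{-2}$. They also give
$$q\ge2/M,\qquad\eta\le q/2,\qquad\lambda b\le q,\qquad bH\chi^2\ge36.\tag{5.1}$$

Let $\mathbb S$ be the unit sphere of $\mathbb R^\ell$, and let $\mathcal N\subset\mathbb S$ be a finite $\chi$-net. Define
$$Z=\mathbb S^b\times\mathbb S^b\times(\mathbb Z/4b\mathbb Z)^k,\qquad\mathcal A=Z\sqcup[0,1],\qquad\mathcal S=\{x,s_+,s_-\}\cup([b]\times\mathcal N\times\{+,-\}).$$
We give $\mathcal S$ the counting measure. The model is indexed by a secret $\mathbf z=(z,z',z'')\in Z$ and signs $\sigma\in\{\pm1\}^{H\times b}$. For an action $(u,u',u'')\in Z$ and $i\in[b]$, write
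$$y_i=\langle u_i,z_i\rangle,\qquad L_i=\#\{r\in[k]:u''_r-z''_r=i\},\qquad q_i=q+\frac{L_i}{4k},$$
and let $\bar u_i\in\mathcal N$ be a nearest point to $u_i'$. The transitions at step $h$ are as follows.

- At $x$, an action in $[0,1]$ *idles*: the state remains $x$.
- At $x$, an action in $Z$ leads to $(i,\bar u_i,\pm)$ with probability $q_i\pm\eta\sigma_{h,i}y_i$, for each $i\in[b]$. It leads to $s_+$ with probability $q$, and to $s_-$ with probability $q+\lambda\sum_iy_i^2$. Otherwise the state remains $x$.
- At $(i,\bar u,\pm)$, let $t=\langle\bar u,z_i'\rangle$. An action $a\in[0,1]$ leads to $s_+$ with probability $(1+\varrho)/2$, and to $s_-$ otherwise. Here $\varrho=(2at-a^2)/4$ for the sign $+$, and $\varrho=-(t+a)^2/4$ for the sign $-$. Actions in $Z$ act as $a=0$.
- The states $s_\pm$ are absorbing.

Let $\psi=\pm e_1$ at $s_\pm$ and $\psi=0$ elsewhere. Write $J(\pi)$ for the return under the reward with $\mu_h=\sqrt d\,e_1$.

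**Lemma 5.1 (Linearity).** These models satisfy Assumption 2.1 with $R=1$, for one feature map that depends only on $(m,d,H)$.

*Proof.* See Appendix A.2. ∎

Put $v(t)=t_+^2/4$. The maximum of $\varrho$ over actions at $(i,\bar u,\pm)$ is $\pm v(t)$, so the contributions of the baselines $q_i$ cancel. Let $v_i=v(\langle\bar u_i,z_i'\rangle)$ and $I_h=\mathbf 1\{s_h=x,\ a_h\in Z\}$. Every policy then satisfies
$$\frac{J(\pi)}{\sqrt d}\le\sum_{h=1}^{H-1}\sum_{i=1}^b\mathbb E_\pi\Big[I_h\Big(2\eta(H-h-1)\sigma_{h,i}y_iv_i-\lambda(H-h)y_i^2\Big)\Big],\tag{5.2}$$
with equality if it always maximizes $\varrho$.

### 5.2 The Expert and the Experimenter

Call a signed measure *null* if it integrates every polynomial of degree less than $n$ to zero. Let $\rho_j=j^2/(2n^2)$ for $j\in[n]$.

**Lemma 5.2 (Moment Matching).**

(i) There is a random pair $(\zeta,Y)\in\{\pm1\}\times[-\frac12,\frac12]$ such that $\mathbb E[\zeta\delta_Y]$ is null and $\mathbb E[\zeta v(Y)]\ge2\chi$.

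(ii) There are numbers $|c_j|\le2$ such that $\delta_0-\sum_{j=1}^nc_j\delta_{\rho_j}$ is null.

(iii) There is a finitely supported signed measure $\omega$ on $[-\frac12,\frac12]$, with $\|\omega\|\le p$, such that $\frac12\delta_\alpha+\frac12\delta_{-\alpha}-\delta_0-\omega$ is null.

*Proof.* See Appendix A.3. ∎

Actions are generated from the secret by the following Markov kernels.

- $T_y$ sends $z\in\mathbb S$ to a uniform point of $\{u\in\mathbb S:\langle u,z\rangle=y\}$. We put $W=\mathbb E\,T_Y$.
- $U_{i,\rho}$ adds independent shifts to the $k$ coordinates of $z''$. Each shift equals $i$ with probability $\rho$, and is otherwise uniform on $(\mathbb Z/4b\mathbb Z)\setminus[b]$. We put $U_0=U_{i,0}$, which does not depend on $i$.

**The expert.** At $x$ in step $h$, the expert draws independent copies $(\zeta_i,Y_i)$ of $(\zeta,Y)$. It then samples, independently,
$$u_i\sim T_{\alpha\sigma_{h,i}\zeta_i}(z_i),\qquad u_i'\sim T_{Y_i}(z_i'),\qquad u''\sim U_0(z'').$$
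Denote this kernel on $Z$ by $\mathsf K^{\sigma_h}$. Away from $x$, the expert follows a fixed rule that maximizes $\varrho$ and does not depend on $\sigma$.

**The main behavior policy.** Let $\mathsf K^0=T_0^{\otimes b}\otimes W^{\otimes b}\otimes U_0$. Obtain $\mathsf K^{i,j,y}$ from $\mathsf K^0$ by replacing the $i$-th factor $T_0$ by $T_y$, and $U_0$ by $U_{i,\rho_j}$. Set
$$\mathsf B=\mathsf K^0+2\sum_{i=1}^b\sum_{j=1}^n\int\mathsf K^{i,j,y}\,\mathrm d|\omega|(y).$$
Its total mass is at most $1+2bnp\le2$. At $x$, the policy $\pi^{\rm B}$ draws its action from $\frac12\mathsf B(\mathbf z,\cdot)$, and idles with the remaining probability. Elsewhere it acts as the expert does.

**The visiting policies.** Let $X_1=\{x\}\times\mathcal A$, and $X_h=\mathcal S\times\mathcal A$ for $h\ge2$. By Lemma A.1, there are at most $m^2$ pairs $o_{h,l}\in X_h$, and measurable functions $|f_{h,l}|\le2$, such that
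$$G_h=\sum_lf_{h,l}\,G_h(o_{h,l})\preceq2\Sigma_h\ \text{ on }X_h,\qquad\text{where }\Sigma_h=\sum_lG_h(o_{h,l}).\tag{5.3}$$
The visiting policy for $o_{h,l}=(s,a)$ plays the action $0$, with two exceptions. If $s\ne x$, it plays at step $h-1$ a fixed action in $Z$ that has $s$ as a possible successor. At step $h$, it plays $a$ if the state is $s$. It reaches $o_{h,l}$ with probability at least $q/2\ge1/M$.

**The experimenter.** Independently in each episode, the experimenter runs $\pi^{\rm B}$ with probability $\vartheta/2$, and each visiting policy with probability $\vartheta p/M^3$. Otherwise it idles throughout. The visiting policies have total probability at most $\vartheta p/M$. None of these rules depends on $\sigma$.

### 5.3 Proof of Theorem 4.2

We use three lemmas. The first is the central step.

**Lemma 5.3 (Coverage).** There is a secret $\mathbf z$ for which the instance is $(G,c^\dagger)$-covered for every $\sigma$.

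*Proof.* See Appendix A.4. ∎

**Lemma 5.4 (Information).** Flipping one sign $\sigma_{h,i}$ changes the law of $\mathbb D^{\rm A}$ by at most $\chi^2/36$ in KL divergence.

*Proof.* See Appendix A.5. ∎

**Lemma 5.5 (Sign Recovery).** Let $\sigma$ be uniform on $\{\pm1\}^D$. Suppose that the likelihood of an observation factorizes over the coordinates of $\sigma$. Suppose also that flipping one coordinate changes the law of the observation by at most $\delta$ in squared Hellinger distance $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. If a vector $e$ with $\|e\|_2\le1$ is computed from the observation and independent randomness, then $\mathbb E\langle\sigma,e\rangle^2\le1+D\delta$.

*Proof.* See Appendix A.6. ∎

Fix $\mathbf z$ from Lemma 5.3, and draw $\sigma$ uniformly. The algorithm may be told $\mathbf z$.

**Return of the expert.** Under the expert, every $L_i$ is zero. It therefore leaves $x$ with probability at most $2(b+1)q+\lambda b\le1/(4H)$ per step, and is at $x$ with probability at least $1/2$ at every step. Since $v$ is $\frac12$-Lipschitz on $[-1,1]$, Lemma 5.2(i) gives $\mathbb E[\zeta_iv_i]\ge\chi$. Moreover, $\sigma_{h,i}y_i=\alpha\zeta_i$ and $\lambda\alpha^2=\eta\alpha\chi/4$. Using $H-h\le2(H-h-1)$ for $h\le H-2$, equality in (5.2) gives
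$$\frac{J(\pi^{\rm E})}{\sqrt d}\ge b\eta\alpha\chi\Big[\frac34\sum_{h=1}^{H-2}(H-h-1)-\frac14\Big]\ge\Gamma:=\frac{bH^2\eta\alpha\chi}{18}.\tag{5.4}$$

**Return of the learner.** Define
$$A_{h,i}=2\eta(H-h-1)_+\,\mathbb E_{\widehat\pi}[I_hy_iv_i].$$
The state $x$ is never re-entered, and the probability of remaining there does not involve $\sigma$. Hence $A$ is a function of $\widehat\pi$ and $\mathbf z$ alone. Since $v_i\le1/4$, the Cauchy–Schwarz inequality gives $A_{h,i}^2\le\frac14\eta^2H(H-h)\,\mathbb E_{\widehat\pi}[I_hy_i^2]$. Let $e=A/\|A\|_2$, or $e=0$ if $A=0$. By (5.2),
$$\frac{J(\widehat\pi)}{\sqrt d}\le\langle\sigma,A\rangle-\frac{4\lambda}{H\eta^2}\|A\|_2^2\le\frac{H\eta^2}{16\lambda}\langle\sigma,e\rangle^2=\frac{H\eta\alpha}{4\chi}\langle\sigma,e\rangle^2.\tag{5.5}$$

The expert moves to $(i,\bar u_i,\pm)$ with probability $q\pm\eta\alpha\zeta_i$. Its states and reward features are therefore independent of $\sigma$, and serve an action-blind algorithm only as independent randomness.

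Each transition probability involves at most one sign, so the likelihood of $\mathbb D^{\rm A}$ factorizes. Squared Hellinger distance is at most KL divergence. Thus Lemmas 5.4 and 5.5, together with (5.1), give
$$\mathbb E\langle\sigma,e\rangle^2\le1+bH\chi^2/36\le bH\chi^2/18 .$$
The right-hand side of (5.5) is therefore nonnegative with mean at most $\Gamma/4$. By Markov's inequality, it is at most $\Gamma/2$ with probability at least $1/2$. The same then holds for some fixed $\sigma$. On that event, (5.4) yields
$$\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge\frac{\sqrt d\,\Gamma}2=\frac{\sqrt d\,bH^2\chi^2}{2592\sqrt7\,n^2\sqrt{\vartheta N_2}}\ge\frac{cH^2d^{3/2}}{n^{10}\sqrt{c^\dagger N_2}} .$$
This proves Theorem 4.2. ∎

## 6 Proofs of the Remaining Results

### 6.1 Proof of Theorem 4.1

Fix $h<H$, and let $\Lambda_h=\sum_\tau G^w(s_h^\tau,a_h^\tau)$. For $\theta\in\Theta$, put $\Delta=\theta-\theta_h$ and $f=\phi^\top\Delta/w$, so that $|f|\le\kappa$. Expanding the loss gives
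$$\mathcal L_h(\theta)-\mathcal L_h(\theta_h)=\Delta^\top\Lambda_h\Delta-2\sum_\tau X_\tau ,$$
where $X_\tau$ is $f(s_h^\tau,a_h^\tau,s_{h+1}^\tau)$ minus its conditional mean given the history up to $a_h^\tau$. We have $|X_\tau|\le2\kappa$. Since $\mathcal P_{\theta_h}\le\kappa w$, the conditional variance of $X_\tau$ is at most $\kappa\Delta^\top G^w(s_h^\tau,a_h^\tau)\Delta$.

Apply $e^t\le1+t+t^2$ to $t=\pm X_\tau/(4\kappa)$, and use Markov's inequality on the resulting supermartingales. With probability at least $1-2\delta$,
$$2\Big|\sum_\tau X_\tau\Big|\le\tfrac12\Delta^\top\Lambda_h\Delta+8\kappa\log(1/\delta).$$

In the seminorm $\sup|\phi^\top\theta|/w$, the set $\Theta$ has a $1/N_2$-net of size at most $(3\kappa N_2)^d$. Rounding to this net changes $\sum_\tau X_\tau$ by at most $2$, and $\Delta^\top\Lambda_h\Delta$ by at most $2\kappa$. By a union bound, with probability at least $1-\xi/4$,
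$$\mathcal L_h(\theta)-\mathcal L_h(\theta_h)\ge\tfrac12\Delta^\top\Lambda_h\Delta-\beta\quad\text{for all }h<H,\ \theta\in\Theta .$$
On this event $\theta_h\in\mathcal C_h$, and every $\theta\in\mathcal C_h$ satisfies $\Delta^\top\Lambda_h\Delta\le4\beta$. If (2.1) also holds, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\pi^{\rm E}}\|(\mathcal P_\theta-\mathcal P_{\theta_h})(\cdot|s_h,a_h)\|_1\le\big(\mathbb E_{\pi^{\rm E}}\Delta^\top G^w\Delta\big)^{1/2}\le\epsilon_2:=2\sqrt{\beta/(c^\dagger N_2)} .$$

Let $\epsilon_1=\sum_h\|\widehat\Psi_h-\Psi_h(\pi^{\rm E})\|_2$. Its mean is at most $H/\sqrt{N_1}$, and one trajectory changes it by at most $2H/N_1$. By McDiarmid's inequality, $\epsilon_1\le H(1+\sqrt{2\log(4/\xi)})/\sqrt{N_1}$ with probability at least $1-\xi/4$.

Replacing the kernels one at a time, from the last step backward, changes each state-action law of the expert by at most $H\epsilon_2$ in $L^1$. Hence $F(\pi^{\rm E})\le H^2\epsilon_2+\epsilon_1$. Since the true model lies in the confidence sets,
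$$\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le\sqrt d\,\big(F(\widehat\pi)+\epsilon_1\big)\le\sqrt d\,\big(H^2\epsilon_2+2\epsilon_1+N_1^{-1/2}\big).$$
This proves Theorem 4.1. ∎

### 6.2 Proof of Theorem 4.3

**Construction.** In this subsection, let $b=d-1$, $V'=(V-2)/2$ and $\lambda^2=2c^\dagger/(H^2V')$. The state space has four blocks. For each sign, the block $\mathcal W_\pm$ consists of the states $(j,\pm)$, $j\in[b]$, each of mass $1/b$. The absorbing states $s_\pm$ have mass $V'$ each. The initial state is $(1,+)$, and $\psi$ and $J$ are as in §5.1.

Let $\theta_1=(1,0)$ and $\theta_h=(1,\epsilon\sigma_h)$ for $h\ge2$, where $\sigma_h\in\{\pm1\}^b$ and $\epsilon\le1/2$. Index the coordinates by $0,\dots,b$. A transition chooses a block and then a uniform state in it. From $(j,\pm)$ there are three kinds of action.

- Action $0$ chooses $\mathcal W_+$ or $\mathcal W_-$ with equal probability.
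- Action $a\in\{\pm1\}$ chooses $s_\pm$ with probability $(1\pm a\theta_{h,j})/(2H)$, and otherwise acts as action $0$.
- Probe $i\in[b]$ chooses $\mathcal W_\pm$ with probability $(1\pm\lambda\theta_{h,i})/2$.

The densities are linear in $\theta_h$ and constant on blocks of mass at least one, so $R=1$. By symmetry, $G^{\rm int}$ is diagonal. Its entry $0$ is at most $1$, and equals $1/2$ for a probe. The only other nonzero entries are $1/(2H^2V')$ in position $j$ for $a=\pm1$, and $\lambda^2/2$ in position $i$ for probe $i$. Hence Assumption 2.1 holds.

**Coverage.** The expert plays $0$ at step $1$, and afterwards plays $\sigma_{h,j}$ at $(j,\pm)$. The experimenter only probes. At each step, it uses every probe between $N_2/(2b)$ and $2N_2/b$ times. Its average Gram matrix therefore dominates
$$\mathrm{diag}\Big(\frac12,\ \frac{\lambda^2}{4b}I_b\Big)\succeq c^\dagger\,\mathrm{diag}\Big(1,\ \frac1{2H^2V'b}I_b\Big)\succeq c^\dagger\,\mathbb E_{\pi^{\rm E}}G^{\rm int}(s_h,a_h).$$

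**Information.** Draw the signs uniformly. By (A.4) below, flipping one sign changes the law of $\mathbb D^{\rm A}$ by at most $8N_2\lambda^2\epsilon^2/b$ in KL divergence. The expert's states are independent of $\sigma$. Its actions reveal a given sign with probability at most $N_1/b$, which adds at most $2N_1/b$ to the squared Hellinger distance if they are visible. In both cases the likelihood factorizes. Choose
$$\epsilon=\min\big\{1/2,\ cH\sqrt{dV/(c^\dagger N_2)}\big\}.$$
For suitable constants, the parameter $\delta$ of Lemma 5.5 satisfies $1/b+\delta\le10^{-4}$.

**Returns.** The expert earns
$$J(\pi^{\rm E})=\sqrt d\,\epsilon\sum_{h=2}^H\frac{H-h}H\Big(1-\frac1H\Big)^{h-2}\ge\frac{\sqrt d\,\epsilon H}{25}.$$
The learner earns $J(\widehat\pi)=\sqrt d\,\epsilon\sum_{h\ge2}\langle\sigma_h,A_h\rangle$, where
$$A_{h,j}=\frac{H-h}H\sum_{a=\pm1}a\,\mathbb P_{\widehat\pi}\big(s_h\in\{(j,+),(j,-)\},\ a_h=a\big).$$
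Here $|A_{h,j}|\le1/b$, and $A_h$ depends only on $\widehat\pi$ and the signs of earlier steps. Apply Lemma 5.5 to $\sigma_h$, conditionally on all other signs. This gives $\mathbb E|\langle\sigma_h,A_h\rangle|\le\sqrt{1/b+\delta}\le1/100$.

By Markov's inequality, $J(\widehat\pi)\le\sqrt d\,\epsilon H/50$ with probability at least $1/2$, and the same holds for some fixed $\sigma$. On that event the gap is at least $\sqrt d\,\epsilon H/50$. ∎

## 7 Conclusion

For action-blind offline GAIL in linear kernel MDPs, $H^2d^{3/2}N_2^{-1/2}$ is, up to logarithms, the best rate free of the state space that a polynomial-size matrix coverage condition can provide. A fixed Fisher information matrix attains it, while the integrated Gram matrix necessarily pays for the volume of the state space. We have not optimized the logarithmic factors or the threshold on $N_2$ in Theorem 4.2. Its expert is not an optimal policy, and we do not know whether the same bound holds when the covered policy must be optimal.

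## Appendix A: Proofs of Supporting Lemmas

### A.1 Proof of Lemma 3.1

**Lemma A.1 (Barycentric Spanner; Awerbuch and Kleinberg, 2008).** Let $X$ be a bounded set whose span has finite dimension $r$. There are $x_1,\dots,x_r\in X$ such that every element of $X$ is a linear combination of them with coefficients in $[-2,2]$.

*Proof.* Choose $r$ elements whose absolute determinant is at least half the supremum, and apply Cramer's rule. ∎

For (i), Assumption 2.1 gives $\sup_{s'}\mathcal P_\theta^2\le R^2\int\mathcal P_\theta^2\le R^2\sup_{s'}\mathcal P_\theta$. Hence $\mathcal P_\theta\le R^2$.

For (ii), take a spanner $\theta^1,\dots,\theta^r$ of $\Theta$, and let $\bar\theta$ be its average. Then $\mathcal P_\theta\le2\sum_j\mathcal P_{\theta^j}\le2d\,\mathcal P_{\bar\theta}$. ∎

### A.2 Proof of Lemma 5.1

By (5.1), the probabilities of the transitions out of $x$ are nonnegative. Their sum is at most $2(b+1)q+\frac12+\lambda b<1$. Also $|\varrho|\le1$, so all the kernels are valid. Take
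$$\theta_h=\Big(1,\ (\eta\sigma_{h,i}z_i)_i,\ (\lambda z_iz_i^\top)_i,\ (z_i')_i,\ (z_i'z_i'^\top)_i,\ (e_{z_r''})_r\Big),$$
padded with zeros. Its length before padding is $1+2b\ell(\ell+1)+4bk\le10bn^3\le d$, and $\|\theta_h\|_2^2\le1+4b+k\le d$.

The quantities $\eta\sigma_{h,i}y_i$, $\lambda y_i^2$, $t$, $t^2$ and $L_i=\sum_r\langle e_{u_r''-i},e_{z_r''}\rangle$ are linear in $\theta_h$, with coefficients determined by the state and action. This defines $\phi$.

At $x$ with an action in $Z$, the squared feature norm is at most $2$ for each of the $2b$ states $(i,\bar u_i,\pm)$. It is at most $1$ for $s_+$, at most $1+b$ for $s_-$, and at most $1+2b$ for $x$. Thus $\sum_{s'}\|\phi\|_2^2\le7b+3\le d$. For all other state-action pairs this sum is at most $4$. Finally, the counting measure always allows $R=1$. ∎

### A.3 Proof of Lemma 5.2

(i) Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_{2n+3}$. Set $\zeta=(-1)^n\prod_r\varepsilon_r$ and $Y=\sum_r\varepsilon_r/(4n+6)$. A monomial of degree less than $n$ omits some sign, so $\mathbb E[\zeta\delta_Y]$ is null.

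Let $S$ be the sum of the first $2n$ signs. Averaging the product of the last three signs against $(\sum_r\varepsilon_r)_+^2$ gives
$$\tfrac18\big[(S+3)_+^2-3(S+1)_+^2+3(S-1)_+^2-(S-3)_+^2\big].$$
This equals $3/4$ at $S=0$, equals $1/8$ at $S=\pm2$, and vanishes at all other even $S$. The product of the first $2n$ signs is $(-1)^n$ when $S=0$. Therefore
$$\mathbb E\Big[\zeta\Big(\sum_r\varepsilon_r\Big)_+^2\Big]\ge\tfrac34\mathbb P(S=0)-\tfrac18\mathbb P(|S|=2)\ge\tfrac12\mathbb P(S=0)\ge\frac1{4\sqrt n}.$$
Dividing by $4(4n+6)^2\le100n^2$ gives $\mathbb E[\zeta v(Y)]\ge2\chi$.

(ii) For a polynomial $g$ of degree less than $n$, Lagrange interpolation gives $g(t)=\sum_{j=1}^nc_j(t)g(j^2)$. For $t\in[0,1]$,
$$|c_j(t)|\le\prod_{r\in[n]\setminus\{j\}}\frac{r^2}{|r^2-j^2|}=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le2 .$$
Take $c_j=c_j(0)$ and rescale the variable by $2n^2$.

(iii) Let $t=(2n\alpha)^2=p/7$. Write the even part of a polynomial $f$ of degree less than $n$ as $f(0)+y^2g((2ny)^2)$, and interpolate $g$ at $t$. This shows that the required measure is null for
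$$\omega=\sum_{j=1}^nc_j(t)\frac t{j^2}\Big(\tfrac12\delta_{j/(2n)}+\tfrac12\delta_{-j/(2n)}-\delta_0\Big).$$
Moreover, $\|\omega\|\le4t\sum_jj^{-2}\le p$. ∎

### A.4 Proof of Lemma 5.3

The kernels $T_y$ and $U_{i,\rho}$ preserve the uniform probability measure, so they act as contractions on $L^2$. Operator norms below refer to $L^2$. Let $\gamma=3\cdot2^{-n/2}$, so that $\gamma\le p^2$.

**Lemma A.2 (Masking).** If $\nu$ is a null measure on $[-\frac12,\frac12]$, then $\|\int T_y\,\mathrm d\nu(y)\|\le\gamma\|\nu\|$. If $\nu$ is a null measure on $[0,\frac12]$, then $\|\int U_{i,\rho}\,\mathrm d\nu(\rho)\|\le\gamma\|\nu\|$.

*Proof.* Each family of operators has a common orthonormal eigenbasis. It suffices to show that every eigenvalue either is a polynomial of degree less than $n$ in the parameter, or has modulus at most $\gamma$ throughout the interval.

By the Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Chapter 2), $T_y$ acts on spherical harmonics of degree $j$ as multiplication by
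$$P_j(y)=\mathbb E\big(y+\mathrm i\sqrt{1-y^2}\,X\big)^j .$$
This is a polynomial of degree $j$ in $y$. Here $X$ is a coordinate of a uniform unit vector in $\mathbb R^{\ell-1}$. The spherical cap bound gives $\mathbb P(|X|>\frac12)\le2e^{-(\ell-1)/8}$ (Ball, 1997). The base of the power always has modulus at most $1$, and at most $2^{-1/2}$ when $|y|,|X|\le\frac12$. So for $j\ge n$,
$$|P_j(y)|\le2^{-n/2}+2e^{-3n/8}\le\gamma .$$

The operators $U_{i,\rho}$ are diagonalized by products of characters. A nontrivial character sums to zero over $\mathbb Z/4b\mathbb Z$, so its average over the complement of $[b]$ has modulus at most $1/3$. It thus contributes a factor that is affine in $\rho$ and has modulus at most $\rho+(1-\rho)/3\le2/3$. An eigenvalue with $j$ such factors has degree at most $j$. For $j\ge n$, its modulus is at most $(2/3)^n\le\gamma$. ∎

**Step 1: approximating the expert's kernel.** Define the signed kernel
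$$\widetilde{\mathsf K}=\mathsf K^0+\sum_{i,j}c_j\int\mathsf K^{i,j,y}\,\mathrm d\omega(y).$$
It satisfies $\widetilde{\mathsf K}\le\mathsf B$ as measures. We claim that, for bounded measurable $f$ on $Z$,
$$\Big\|\max_{\varsigma\in\{\pm1\}^b}\big|\mathsf K^\varsigma f-\widetilde{\mathsf K}f\big|\Big\|_{L^2}\le10b^2p^2\|f\|_{L^2}.\tag{A.1}$$

Let $\bar T=(T_\alpha+T_{-\alpha})/2$. The factor of $\mathsf K^\varsigma$ acting on the $i$-th pair of spheres is
$$\bar T\otimes W+\varsigma_i\,\tfrac12(T_\alpha-T_{-\alpha})\otimes\mathbb E[\zeta T_Y].$$
Its second term has norm at most $\gamma$, by Lemmas 5.2(i) and A.2. Expanding the tensor product gives
$$\mathsf K^\varsigma=\sum_{S\subseteq[b]}\Big(\prod_{i\in S}\varsigma_i\Big)\mathsf K_S,\qquad\|\mathsf K_S\|\le\gamma^{|S|},\qquad\mathsf K_\emptyset=\bar T^{\otimes b}\otimes W^{\otimes b}\otimes U_0 .$$
Pointwise, $\max_\varsigma|\mathsf K^\varsigma f-\mathsf K_\emptyset f|\le\sum_{S\ne\emptyset}|\mathsf K_Sf|$. The right-hand side has $L^2$ norm at most $((1+\gamma)^b-1)\|f\|_{L^2}\le2b\gamma\|f\|_{L^2}$.

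Next let $\Omega=\int T_y\,\mathrm d\omega(y)$, so that $\|\Omega\|\le p$. Lemmas 5.2(iii) and A.2 give $\|\bar T-T_0-\Omega\|\le3\gamma$, and hence $\|\bar T-T_0\|\le2p$. Expand $\bar T^{\otimes b}$ around $T_0^{\otimes b}$, and pass from $\mathsf K_\emptyset$ to $\widetilde{\mathsf K}$ in three moves.

1. Drop the terms of order at least two. This costs at most $(1+2p)^b-1-2bp\le4b^2p^2$.
2. In each first-order term, replace $\bar T-T_0$ by $\Omega$. This costs at most $3b\gamma$ in total.
3. In the $i$-th first-order term, replace $U_0$ by $\sum_jc_jU_{i,\rho_j}$. By Lemmas 5.2(ii) and A.2, this costs at most $bp(2n+1)\gamma\le b\gamma$ in total.

All the errors sum to at most $6b\gamma+4b^2p^2\le10b^2p^2$, which proves (A.1).

**Step 2: choosing the secret.** Apply (A.1) to the restrictions to $Z$ of the functions $f_{h,l}(x,\cdot)$ in (5.3). There are at most $Hm^2$ of them, each bounded by $2$. For a uniform secret, the sum of their maximal errors has mean at most $20Hm^2b^2p^2\le pM^{-4}$. Fix a secret $\mathbf z$ at which this sum is at most $pM^{-4}$. Since $G_h\succeq0$ and $\widetilde{\mathsf K}\le\mathsf B$, for all $h$ and $\varsigma$,
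$$\int G_h(x,a)\,\mathsf K^\varsigma(\mathbf z,\mathrm da)\preceq\int G_h(x,a)\,\mathsf B(\mathbf z,\mathrm da)+pM^{-4}\Sigma_h.\tag{A.2}$$

**Step 3: coverage in expectation.** The policy $\pi^{\rm B}$ leaves $x$ with probability at most $2(b+1)q+bnp\le1/(2H)$ per step. At every step, its state-action law restricted to $\{x\}\times Z$ therefore dominates $\frac14\mathsf B(\mathbf z,\cdot)$.

Now compare the flows out of $x$. The point $\bar u_i$ has the same law under $\mathsf K^0$ as under the expert. At any step, the expert moves from $x$ to $(i,\bar u,\pm)$ with probability at most $2q\,\mathbb P(\bar u_i=\bar u)$. The policy $\pi^{\rm B}$ does so with probability at least $\frac14q\,\mathbb P(\bar u_i=\bar u)$. For direct moves to $s_\pm$, the corresponding bounds are $2q$ and $q/4$.

The two policies agree away from $x$. There, the expert's state-action law is thus at most $8$ times that of $\pi^{\rm B}$. Together with (A.2), this gives
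$$\mathbb E_{\pi^{\rm E}}G_h\preceq8\,\mathbb E_{\pi^{\rm B}}G_h+pM^{-4}\Sigma_h .$$
Let $\bar G_h$ be the mean of $G_h(s_h,a_h)$ under the experimenter. Counting $\pi^{\rm B}$ and the visiting policies,
$$\bar G_h\succeq\tfrac\vartheta2\,\mathbb E_{\pi^{\rm B}}G_h+\vartheta pM^{-4}\Sigma_h\succeq2c^\dagger\,\mathbb E_{\pi^{\rm E}}G_h.\tag{A.3}$$

**Step 4: empirical coverage.** We use the following form of the matrix Chernoff bound (Tropp, 2012). For $N$ i.i.d. matrices $0\preceq X_\tau\preceq LI$ of size at most $m$ and with mean $I$, the average dominates $I/2$ except with probability $m\exp(-N/(8L))$.

By (5.3) and (A.3), $G_h\preceq2M^{11}\vartheta^{-1}\bar G_h$ on $X_h$. Normalize by $\bar G_h^{-1/2}$ on the range of $\bar G_h$, and take a union bound over $h$. Then (2.1) fails with probability at most
$$mH\exp\big(-\vartheta N_2/(16M^{11})\big)\le mH(\xi/2)^{2M^7}\le\xi/2 .$$
This holds for every $\sigma$. ∎

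### A.5 Proof of Lemma 5.4

Suppose that two distributions differ only by exchanging two masses $a+t$ and $a-t$, where $|t|\le a/2$. Their KL divergence is
$$2|t|\log\frac{a+|t|}{a-|t|}\le\frac{8t^2}a.\tag{A.4}$$
By the chain rule, flipping $\sigma_{h,i}$ thus costs at most $8N_2\eta^2\,\mathbb E[I_hy_i^2/q_i]$, where the expectation is under the experimenter.

We have $y_i=0$ under $\mathsf K^0$, and under $\mathsf K^{i',j,y}$ for $i'\ne i$. Under $\mathsf K^{i,j,y}$, we have $y_i^2\le1/4$ and $L_i\sim\mathrm{Binomial}(k,\rho_j)$, with $k\rho_j\ge n$. In that case
$$\mathbb E\frac1{q_i}\le\frac{e^{-n}}q+8k\,\mathbb E\frac1{L_i+1}\le1+\frac8{\rho_j}\le\frac9{\rho_j}.$$

For each $j$, the experimenter uses the kernels $\mathsf K^{i,j,y}$ at step $h$ with total probability at most $\vartheta p/2$. Since $\sum_j9/\rho_j\le30n^2$, the policy $\pi^{\rm B}$ contributes at most $30n^2\vartheta p\eta^2N_2$ to the divergence. The visiting policies contribute at most $8N_2\eta^2\vartheta p/(Mq)\le4\vartheta p\eta^2N_2$. The total is at most $36n^2\vartheta p\eta^2N_2=\chi^2/36$. ∎

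### A.6 Proof of Lemma 5.5

Given the observation, the signs are independent. Let $\bar\sigma$ be their posterior mean. Conditionally on the observation and on $e$, the second moment of $\langle\sigma,e\rangle$ is at most $1+\|\bar\sigma\|_2^2$.

By posterior independence, $\bar\sigma_j$ is unchanged if we also condition on the other signs. Fix those signs, and let $P$ and $Q$ be the densities of the observation for $\sigma_j=1$ and $\sigma_j=-1$. Then $\bar\sigma_j=(P-Q)/(P+Q)$, and its second moment is
$$\int\frac{(P-Q)^2}{2(P+Q)}\le\int\big(\sqrt P-\sqrt Q\big)^2\le\delta .$$
Summing over $j$ completes the proof. ∎
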